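# Numerical representations of acceptance with exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence measure $g$ accepts a proposition $A$ in a context $C$ when $g(A\cap C)>g(\bar A\cap C)$. Dubois and Prade asked which measures yield deductively closed beliefs in every context, and suspected that little lies beyond possibility theory. This paper proves a sharp form of that suspicion in which closure is allowed to fail. On a finite set of states, let $\varepsilon$ be the proportion of triples $(A,B,C)$ such that $A$ and $B$ are accepted in $C$ while $A\cap B$ is not. Then, on all but a proportion $O(\varepsilon^{\kappa})$ of the pairs $(A,C)$, $g$ takes the same decisions as a possibility measure modified by at most one coalition of states per level. Here $\kappa=\log 4/\log 24=0.436\ldots$ The constant does not depend on the number of states, and the exponent is optimal. For submodular measures, which include probabilities and Shafer's plausibility functions, an ordinary possibility measure suffices and the optimal exponent is $1/2$.

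## 1 INTRODUCTION

An agent who grades propositions numerically may decide to accept those that are rated above their negations. As the lottery paradox shows (Kyburg, 1961), the accepted propositions need not be closed under conjunction. Dubois and Prade (1995) studied the set functions for which they are, and called such a function *context-tolerant* if closure survives every conditioning. Their aim was to find the theories of uncertainty that can drive the revision of belief sets. They left the determination of these functions open, and suggested that the useful ones amount to little more than possibility measures.

Later work has treated closure as an exact requirement. Friedman and Halpern (2001) and Dubois, Fargier and Prade (1998, 2004) connected it with preferential inference and with families of possibility orderings. The latter authors also showed that ties force lower events to be negligible, and described the context-tolerant belief functions. The context-tolerant probabilities are essentially the big-stepped ones (Snow, 1999; Benferhat, Dubois and Prade, 1999). Another approach secures closure by changing the rule of acceptance (Leitgeb, 2014; Mierzewski, 2025).

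Exact closure is a severe demand. With $n$ states there are $8^n$ instances of the conjunction rule, and one failure disqualifies a measure. The exact results therefore leave room for numerical theories that are far from possibility theory and yet obey logic nearly always. We show that there are none, when propositions and contexts are counted uniformly, apart from one explicit modification of possibility measures. We also find the exact rate: a measure at distance $\delta$ from this class violates at least a constant times $\delta^{\log_4 24}$ of the instances, and some measures do no worse.

The model for such a statement is the quantitative Arrow theorem (Kalai, 2002; Mossel, 2012; Keller, 2012). The closest result is that of Filmus, Lifshitz, Minzer and Mossel (2020): a Boolean function which almost commutes with conjunction is close to a constant or a conjunction. In our terms this concerns one fixed context. It has been extended to general predicates (Chase et al., 2022; Alekseev and Filmus, 2025; see also Filmus, 2026). Those extensions do not give sharp rates for the present problem, nor an approximation that comes from a single numerical scale. The main task here is to reconcile the approximations found in different contexts without losing anything in the exponent.

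Section 2 states the results. Section 3 establishes general properties of almost closed families of sets. Section 4 extracts the top level of an almost context-tolerant function. Section 5 obtains the lower levels by conditioning and shows that the exponents are optimal.

## 2 ACCEPTED BELIEFS AND THEIR EXCEPTIONS

Let $\Omega$ be a finite set of states, and let $g$ be a real function on $2^\Omega$ that is monotonic for inclusion. It is a *confidence measure* if $g(\emptyset)=0$ and $g(\Omega)=1$. We say that

$$A \text{ is accepted in the context } C \quad\text{iff}\quad g(A\cap C)>g(\bar A\cap C).$$

This agrees with Bayes' rule when $g$ is a probability, and with Dempster's rule when $g$ is a plausibility function.

The *defect* $\varepsilon(g)$ is the proportion of triples $(A,B,C)$ of subsets of $\Omega$ such that $A$ and $B$ are accepted in $C$ and $A\cap B$ is not. A confidence measure is context-tolerant exactly when its defect is zero. It is an *acceptance function* when there is no failure in the context $C=\Omega$. The *distance* $d(g,h)$ is the proportion of pairs $(A,C)$ for which exactly one of $g$ and $h$ accepts $A$ in $C$.

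Let $\pi$ assign a level in $\{0,1,2,\ldots\}$ to each state. Put $\Pi(A)=\max_{\omega\in A}\pi(\omega)$ and $\Pi(\emptyset)=0$. At some of the levels $r$, choose one non-empty set $D_r\subseteq\pi^{-1}(r)$, called a *coalition*. Define

$$h(A)=\begin{cases}\Pi(A)+\tfrac12&\text{if level }\Pi(A)\text{ has a coalition and }A\text{ contains it},\\ \Pi(A)&\text{otherwise.}\end{cases}$$

When $h(\Omega)>0$, we call $h/h(\Omega)$ a *possibility measure with coalitions*. Without coalitions it is an ordinary possibility measure.

**Proposition 1:** A possibility measure with coalitions is a context-tolerant confidence measure. If $C$ is the disjoint union of $S$ and $T$, $r=\Pi(C)$ and $L=\pi^{-1}(r)$, then

$$h(S)>h(T)\quad\text{iff}\quad (r>0\text{ and }T\cap L=\emptyset)\ \text{ or }\ (D_r\text{ exists and }D_r\subseteq S).\tag{1}$$

Proof:
> Monotonicity is clear. Under the first clause $h(S)\ge r>h(T)$, and under the second $h(S)>r\ge h(T)$. If both fail, $h(S)\le r\le h(T)$. When $C$ contains $D_r$, the first clause implies the second. Otherwise the second never holds. So acceptance in $C$ is governed by one clause, and each clause is preserved by intersecting the sets $S$. ∎

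Recall that $g$ is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. Put $\kappa=\log4/\log24$.

**Theorem 1:** There is an absolute constant $c$ such that, for every confidence measure $g$ on a finite set, some possibility measure with coalitions $h$ satisfies
$$d(g,h)\le c\,\varepsilon(g)^{\kappa}.$$

**Theorem 2:** There is an absolute constant $c$ such that, for every submodular confidence measure $g$ on a finite set, some possibility measure $h$ satisfies
$$d(g,h)\le c\,\varepsilon(g)^{1/2}.$$

**Theorem 3:** Both exponents are optimal. For some $c'>0$, there are confidence measures of arbitrarily small positive defect $\varepsilon$ at distance at least $c'\varepsilon^\kappa$ from every acceptance function. There are also plausibility functions of arbitrarily small positive defect $\varepsilon$ at distance at least $c'\varepsilon^{1/2}$ from every acceptance function.

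The case $\varepsilon=0$ answers the exact question, as far as accepted beliefs are concerned.

**Corollary:** A confidence measure on a finite set is context-tolerant if and only if there is a possibility measure with coalitions that accepts the same propositions in every context.

## 3 GENERAL PROPERTIES OF ALMOST CLOSED FAMILIES

### 3.1 NOTATION AND STANDARD TOOLS

We write $a\lesssim b$ or $a=O(b)$ when $a$ is at most an absolute constant times $b$. We write $X+j$ and $X-j$ for $X\cup\{j\}$ and $X\setminus\{j\}$. A *$p$-random* set contains each element independently with probability $p$. A family of sets is *increasing* if it is closed under supersets, and *decreasing* if it is closed under subsets.

Let $C$ be a uniformly random subset of $\Omega$, and let $S,S'$ be independent uniformly random subsets of $C$. Put

$$T=C\setminus S,\qquad T'=C\setminus S',\qquad E=S\cap S',\qquad U=T\cup T'=C\setminus E.$$

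Acceptance always refers to the context $C$. Thus
$$\varepsilon(g)=\Pr[S\text{ and }S'\text{ are accepted and }E\text{ is not}].$$
Each state independently lies outside $C$ with probability $1/2$, and in each of $S\cap S'$, $S\cap T'$, $T\cap S'$, $T\cap T'$ with probability $1/8$.

The *weight* $w(\mathcal F)$ of a family $\mathcal F$ is the probability that a $\frac14$-random set belongs to it. The proportion of subsets of $C$ that belong to $\mathcal F$ is denoted by $w_C(\mathcal F)$, so that $\mathbb E\,w_C(\mathcal F)=w(\mathcal F)$.

Besides elementary Fourier analysis on the cube (O'Donnell, 2014), we use three known facts. In them, $\nu_p(\mathcal A)$ is the probability that a $p$-random set lies in $\mathcal A$.

- **Harris' inequality** (Harris, 1960). On a product of finite chains with a product measure, two increasing functions have non-negative covariance, as do two decreasing ones. For events concerning $(S,T)$, we order the positions of a state as: in $T$, outside $C$, in $S$. Acceptance of $S$ is then an increasing event.
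- **Change of bias** (Grimmett, 1999, Theorem 2.38). If $\mathcal A$ is increasing and $t\ge1$, then $\nu_{p^t}(\mathcal A)\le\nu_p(\mathcal A)^t$.
- **Friedgut's theorem** (Friedgut, 1998), combined with Russo's formula. Let $\mathcal A$ be increasing, let $p\in[\frac25,\frac12]$, and suppose $\frac{d}{dp}\nu_p(\mathcal A)\le10$. For each $\eta>0$, $\mathcal A$ differs with $\nu_p$-probability at most $\eta$ from a family that depends on a number of coordinates bounded in terms of $\eta$ alone.

### 3.2 ONE CONTEXT

We need the monotone case of the theorem of Filmus et al. (2020) with a linear error term. The proof below starts from a resampling step of the kind used by Chase et al. (2022).

**Proposition 2:** Let $\mathcal F$ be an increasing family containing a proportion $a>0$ of the subsets of a set $C$. Let $\varphi=\Pr[X,Y\in\mathcal F,\ X\cap Y\notin\mathcal F]$, for independent uniform $X,Y\subseteq C$. Then, for some $K\subseteq C$, $\mathcal F$ differs from $\{X:K\subseteq X\}$ on a proportion at most $16\varphi/a$ of the subsets.

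Proof:
> If $\varphi>a^2/16$, take $K=C$. Assume $\varphi\le a^2/16$, and let $f$ be the indicator of $\mathcal F$. Obtain $Y'$ from $Y$ by resampling the coordinates outside $X$. Since $Y'\supseteq X\cap Y$,
> $$\varphi\ge\Pr[X,Y\in\mathcal F,\ Y'\notin\mathcal F]=\mathbb E\Big[f(X)\sum_{Z\not\subseteq X}\hat f(Z)^2\Big].\tag{2}$$
> Let $K=\{j:\Pr[X\in\mathcal F,\ j\notin X]<a/4\}$. Each $Z\not\subseteq K$ has a coefficient at least $a/4$ in (2). Hence $\sum_{Z\not\subseteq K}\hat f(Z)^2\le4\varphi/a$.
>
> For $j\in K$ we have $\mathbb Ef(X-j)<a/2$ and $\mathbb Ef(X+j)>3a/2$. Therefore
> $$\sum_{Z\ni j}\hat f(Z)^2=\tfrac14\Pr[f(X+j)\ne f(X-j)]\ge a/4 .$$
> By (2) again, $\Pr[X\in\mathcal F,\ K\not\subseteq X]\le4\varphi/a\le a/4$.
>
> Let $t=\Pr[X\in\mathcal F\mid K\subseteq X]$. Then $2^{-|K|}t\ge3a/4$, and
> $$2^{-|K|}t(1-t)\le\mathbb E\operatorname{Var}(f\mid X\cap K)=\sum_{Z\not\subseteq K}\hat f(Z)^2\le4\varphi/a.$$
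> It follows that $t\ge2/3$ and $2^{-|K|}(1-t)\le6\varphi/a$. The two errors add up to at most $10\varphi/a$. ∎

### 3.3 VARYING THE CONTEXT

**Proposition 3:** There is an absolute constant $q>6$ such that, for every family $\mathcal B$, the quantities $y(C)=w_C(\mathcal B)$ and $x=w(\mathcal B)$ satisfy

i) $(1-x)\,\mathbb E\,y^2\le4\,\mathbb E[y^2(1-y)]$;

ii) $\mathbb E\,y^q\le x^{q/3}$.

Proof:
> i) For $j\in C$, the difference $y(C-j)-y(C)$ is, up to sign, the $j$-th first-level Fourier coefficient of the indicator of $\mathcal B$ on $2^C$. The squares of these differences thus add up to at most $y(C)(1-y(C))$. Moreover $y(C-j)\le2y(C)$. The Poincaré inequality and the mean value theorem give
> $$\operatorname{Var}(y^{3/2})\le\tfrac12\,\mathbb E\sum_{j\in C}\big(y(C)^{3/2}-y(C-j)^{3/2}\big)^2\le\tfrac94\,\mathbb E[y^2(1-y)].$$
> By Cauchy–Schwarz, $(\mathbb Ey^{3/2})^2\le x\,\mathbb Ey^2$. So the left side is at least $\mathbb Ey^3-x\,\mathbb Ey^2$. Now add $\mathbb E[y^2(1-y)]$ to both sides.
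>
> ii) For $u\ge0$ put $Pu(C)=\mathbb E[u(S)\mid C]$. It suffices to prove $\|Pu\|_q\le\|u\|_3$. This inequality tensorizes by Minkowski's inequality, so we may assume that there is one state. Let $u$ take the values $a$ on $\emptyset$ and $b$ on $\Omega$. Then
> $$\|u\|_3^6-\|Pu\|_6^6=\tfrac1{128}(a-b)^2\,(7a^4+8a^3b-6a^2b^2+8ab^3+7b^4).$$
> Normalize so that $a=1+z$ and $b=1-3z$, with $-1\le z\le\frac13$. The last factor is positive on this interval, so $\|u\|_3-\|Pu\|_6\ge c_1z^2$ for some $c_1>0$.
>
> The function $Pu$ takes the values $1\pm z$ with equal probabilities. Hence $\|Pu\|_q$ is a $C^3$ function of $(q,z)$ for $6\le q\le7$. It is even in $z$ and equals $1$ at $z=0$. So $\|Pu\|_q-\|Pu\|_6\le c_2(q-6)z^2$, and any $q>6$ close enough to $6$ will do. ∎

Let $\mathcal F$ be an increasing or a decreasing family of subsets of $\Omega$. The two cases are treated together, with the following conventions.

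| | $\mathcal F$ increasing | $\mathcal F$ decreasing |
|---|---|---|
| $\varphi(\mathcal F)$ | $\Pr[S,S'\in\mathcal F,\ E\notin\mathcal F]$ | $\Pr[T,T'\in\mathcal F,\ U\notin\mathcal F]$ |
| *spoiling* $X$ at $j$ | passing to $X-j$ | passing to $X+j$ |
| $Q_M$ | the supersets of $M$ | the sets disjoint from $M$ |
| $w(Q_M)$ | $4^{-\lvert M\rvert}$ | $(3/4)^{\lvert M\rvert}$ |
| $s_M=\mathbb E\,w_C(Q_M)^2$ | $8^{-\lvert M\rvert}$ | $(5/8)^{\lvert M\rvert}$ |

The *label* $M(X)$ of $X\in\mathcal F$ is the set of states $j$ such that spoiling $X$ at $j$ takes it out of $\mathcal F$. Let $\mathcal F_M\subseteq Q_M$ be the class of members with label $M$, and put $x_M=w(\mathcal F_M)/w(Q_M)$.

A label does not depend on any context. This is what allows the sets $K$ found in different contexts to be compared.

**Proposition 4:** Let $\varphi=\varphi(\mathcal F)$. Either $w(\mathcal F)\lesssim\sqrt\varphi$, or there is a set $M$, called the *main label*, such that
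$$x_M>\tfrac12,\qquad w(\mathcal F\setminus\mathcal F_M)\lesssim\sqrt\varphi,\qquad s_M(1-x_M)\lesssim\varphi.$$
In the second case $w(\mathcal F\,\triangle\,Q_M)\lesssim\sqrt\varphi$.

Proof:
> Let $X,X'$ be independent uniform subsets of the random context $C$.
>
> *Step 1: labels rarely differ.* Let $\mathcal A$ be the event that $X,X'\in\mathcal F$ and $X'\notin Q_{M(X)}$. It implies the event defining $\varphi$, so $\Pr[\mathcal A]\le\varphi$.
>
> Take a pair of members of $\mathcal F$ outside $\mathcal A$ with $M(X)\not\subseteq M(X')$. Spoil $X'$ at some $j\in M(X)\setminus M(X')$. The new pair lies in $\mathcal A$, and its probability is at least a fifth of that of the old pair. The map is injective, since $j$ is the only state at which the new $X'$ violates $Q_{M(X)}$. By symmetry,
> $$\chi:=\Pr[X,X'\in\mathcal F,\ M(X)\ne M(X')]\le12\varphi.$$
>
> *Step 2: a class is either negligible or nearly fills its cube.* Write $p_M=w_C(\mathcal F_M)=w_C(Q_M)\,y_M$, where
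> $$y_M=w_{C\setminus M}\big(\{X\setminus M:X\in\mathcal F_M\}\big).$$
> The two factors depend on $C\cap M$ and on $C\setminus M$ respectively, and $\mathbb Ey_M=x_M$. Let $\varphi_C,\chi_C$ be the values of $\varphi,\chi$ conditional on $C$. We claim that, for every $C$,
> $$\sum_Mp_M^2(1-y_M)\lesssim\varphi_C+\chi_C.\tag{3}$$
> Let $p=\sum_Mp_M$, which we may assume positive, and $r=(\varphi_C+\chi_C)/p^2$. The left side of (3) is at most $p^2$, so we may assume $r<1/100$.
>
> Since $\sum_Mp_M^2=p^2-\chi_C$, some label $M$ has $p_M\ge(1-r)p$. Apply Proposition 2, to the complements in $C$ if $\mathcal F$ is decreasing. It gives $K\subseteq C$ with $w_C(\mathcal F\triangle Q_K)\le16rp$. Thus $w_C(\mathcal F_M\triangle Q_K)\le17rp$.
>
> We have $M\cap C=K$. Indeed, a state in $(M\cap C)\setminus K$ would make $\mathcal F_M$ miss half of $Q_K$ in this context. If $j\in K\setminus M$, spoiling the members of $\mathcal F_M\cap Q_K$ at $j$ would give $w_C(\mathcal F\setminus Q_K)\ge(1-17r)p$. Both are impossible. Hence $Q_M$ and $Q_K$ contain the same subsets of $C$, and $1-y_M\lesssim r$. The other labels contribute at most $(rp)^2$. This proves (3).
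>
> Averaging (3) gives $\sum_Ms_M\,\mathbb E[y_M^2(1-y_M)]\lesssim\varphi$. Since $\Pr[X,X'\in\mathcal F_M]=s_M\,\mathbb Ey_M^2$, Proposition 3 i) yields
> $$\sum_M(1-x_M)\Pr[X,X'\in\mathcal F_M]\lesssim\varphi.\tag{4}$$
> Call $M$ *full* if $x_M>1/2$. By Step 1 and (4),
> $$\Pr[X,X'\in\mathcal F\text{ and they do not share a full label}]\lesssim\varphi.\tag{5}$$
> For any family $\mathcal N$ we have $\Pr[X,X'\in\mathcal N]\ge w(\mathcal N)^2$. So the classes that are not full have total weight $O(\sqrt\varphi)$. If no label is full, we are done.
>
> *Step 3: one full class dominates.* The family $\mathcal F_{\le M}=\{X\in\mathcal F:M(X)\subseteq M\}$ is monotone in the same direction as $\mathcal F$. If $M$ is full and $M\subsetneq N$, this family carries more than half the weight of $Q_M$. By monotonicity it also carries more than half the weight of $Q_N$. So $N$ is not full, and the full labels form an antichain.
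>
> Split the full labels into two groups, and let $\mathcal N_1,\mathcal N_2$ be the unions of the corresponding families $\mathcal F_{\le M}$. By the antichain property, members of $\mathcal N_1$ and $\mathcal N_2$ never share a full label. The functions $w_C(\mathcal N_1)$ and $w_C(\mathcal N_2)$ are monotone in $C$ in the same direction. Harris' inequality and (5) give
> $$w(\mathcal N_1)\,w(\mathcal N_2)\le\Pr[X\in\mathcal N_1,\ X'\in\mathcal N_2]\lesssim\varphi.$$
> Let $W$ be the total weight of the full classes, and let $\mathcal F_M$ be the heaviest one. If $w(\mathcal F_M)\ge W/3$, separate $M$ from the other labels. Otherwise form two groups of weight at least $W/3$ each. In both cases $W-w(\mathcal F_M)\lesssim\sqrt\varphi$.
>
> Finally $\Pr[X,X'\in\mathcal F_M]\ge s_Mx_M^2\ge s_M/4$, so (4) gives $s_M(1-x_M)\lesssim\varphi$. The last assertion follows from $w(Q_M)^2\le s_M$. ∎

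## 4 SET FUNCTIONS DEFINING ALMOST CLOSED BELIEF SETS

In this section $g$ is any monotonic real function on $2^\Omega$, with defect $\varepsilon$.

A *rule* consists of a non-empty *layer* $L$ and a non-empty *coalition* $D$, either or both of which may be absent. When both are present we require $D\subseteq L$. The rule applies to the contexts that meet $L$, or to all contexts if $L$ is absent. It accepts $S$ if and only if

$$T\cap L=\emptyset\quad\text{or}\quad D\subseteq S,\tag{6}$$

where a clause that mentions an absent set is false. A coalition equal to $L$ is redundant. The *error* of a rule is the probability that it applies and disagrees with $g$ about $S$.

**Proposition 5:** Some rule has error $O(\varepsilon^\kappa)$. If $g$ is submodular, some rule without a coalition has error $O(\sqrt\varepsilon)$.

The proof occupies the rest of this section. Let $\mu=\Pr[S\text{ is accepted}]$, which is at most $1/2$ by symmetry. We distinguish the cases $\mu\ge\mu_0$ and $\mu<\mu_0$, where $\mu_0$ is a small absolute constant determined in Section 4.2. Once $\mu_0$ is fixed, we may assume that $\varepsilon$ is below any given absolute constant, since otherwise the statement is trivial.

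Submodularity will be used only through the following consequence. For distinct $i,j\in W$ and any number $v$,

$$g(W)>v\ge\max\{g(W-i),g(W-j)\}\ \Longrightarrow\ g(W-i-j)<v.\tag{7}$$

### 4.1 WHEN ACCEPTANCE IS FREQUENT

Assume $\mu\ge\mu_0$. The next proof applies Friedgut's theorem at a well-chosen bias, a device due to Dinur and Safra (2005).

**Proposition 6:** There is a non-empty set $D$ of size $O(1)$ such that
$$\Pr[D\subseteq S,\ S\text{ not accepted}]+\Pr[D\cap T\ne\emptyset,\ S\text{ accepted}]\lesssim\varepsilon.$$

Proof:
> Give each state two independent bits of bias $p$. Put it in $S$ if both are $1$, and in $T$ if both are $0$. For $p=1/2$ this is the law of $(S,T)$. For $p=2/5$ the law stochastically dominates that of $(E,U)$, because $0.16\ge1/8$ and $0.36\le3/8$.
>
> Suppose that an increasing event has probability $a$ for $(S,T)$ and $a^*$ for $(E,U)$. Note that $2/5\le(1/2)^{5/4}$ and $1/2\le(3/5)^{4/3}$. Changing the bias, for the event and for its complement, gives
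> $$a^*\le\min\{a^{5/4},\ 1-(1-a)^{3/4}\}.\tag{8}$$
> Now $\Pr[E\text{ accepted}]\ge\mu^2-\varepsilon\ge\mu_0^2/2$. So acceptance has probability at least $\mu_0^2/2$ for every $p\in[\frac25,\frac12]$. At some $p$ in this interval the derivative of this probability is at most $10$. Apply Friedgut's theorem there, with $\eta=\mu_0^2/10^4$. Some assignment to $O(1)$ bits then makes the conditional probability of acceptance at least $0.999$. By monotonicity, there is a set $J$ of $O(1)$ states with $\Pr[S\text{ accepted}\mid J\subseteq S]\ge0.999$.
>
> For $Z\subseteq J$ let $a_Z=\Pr[S\text{ accepted}\mid J\subseteq C,\ S\cap J=Z]$. Define $a_Z^*$ in the same way with $E$ in place of $S$. These numbers satisfy (8). Conditioning on $J\subseteq C$, $S\cap J=Z$ and $S'\cap J=Z'$ gives
> $$a^*_{Z\cap Z'}\ge a_Z+a_{Z'}-1-8^{|J|}\varepsilon.\tag{9}$$
> Take $Z=Z'=J$ and put $\alpha=1-a_J\le10^{-3}$. Then $5\alpha\le\alpha^{3/4}\le2\alpha+O(\varepsilon)$, so $\alpha\lesssim\varepsilon$.
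>
> Next take $Z'=J$. Then $a_Z-a_Z^{5/4}\lesssim\varepsilon$, so each $a_Z$ is within $O(\varepsilon)$ of $0$ or $1$. The sets $Z$ with $a_Z$ near $1$ form an increasing family, which is closed under intersection by (8) and (9). They are therefore the supersets of some $D\subseteq J$.
>
> The required estimate follows by monotonicity from $a_D=1-O(\varepsilon)$ and $a_{J-j}=O(\varepsilon)$ for $j\in D$. The set $D$ is non-empty because $\mu\le1/2$. ∎

Dubois and Prade (1995) showed that an acceptance function gives the same value to all undecided propositions. The number $v$ below is an approximate form of this indifference level.

**Proposition 7:** If $\mu\ge\mu_0$, some rule has error $O(\sqrt\varepsilon)$. If $g$ is submodular, no coalition is needed.

Proof:
> Take $D$ from Proposition 6. If $|D|=1$, use the layer $L=D$. Assume $|D|\ge2$. A subscript $0$ denotes the trace of a set on $\Omega\setminus D$, and "almost always" means with probability $1-O(\varepsilon)$.
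>
> Let $Z,Z'$ be disjoint non-empty subsets of $D$. Put $\xi=g(Z\cup S_0)$ and $\zeta=g(Z'\cup T_0)$. Proposition 6, used in both directions, shows that $\xi=\zeta$ almost always. Let $v$ be a median of $\zeta$. By Harris' inequality, both $\Pr[\xi>v]\Pr[\zeta\le v]$ and $\Pr[\xi\ge v]\Pr[\zeta<v]$ are at most $\Pr[\xi>\zeta]\lesssim\varepsilon$. So $\xi=\zeta=v$ almost always.
>
> Distinct singletons are disjoint, and each proper subset of $D$ is disjoint from a singleton. Hence a single number $v$ satisfies
> $$g(Z\cup S_0)=v\ \text{ almost always, whenever }\emptyset\ne Z\subsetneq D.\tag{10}$$
> Let $\mathcal F=\{X\subseteq\Omega\setminus D:g(X)<v\}$, a decreasing family. Fix $i\in D$ and condition on $C\cap D=E\cap D=\{i\}$, an event whose probability is bounded below. Almost always $g(S)=g(S')=v\ge g(E)$. In that case, $T_0,T_0'\in\mathcal F$ and $U_0\notin\mathcal F$ produce a failure of the conjunction rule. So $\varphi(\mathcal F)\lesssim\varepsilon$.
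>
> By Proposition 4, $\mathcal F$ is within weight $O(\sqrt\varepsilon)$ of the empty family or of some $Q_M$. Use the coalition $D$, with no layer in the first case and with $L=D\cup M$ in the second. This rule has error $O(\sqrt\varepsilon)$, because the following statements hold almost always.
>
> - If $D\subseteq S$, then $S$ is accepted. If $D$ meets $T$, it is not.
> - In the remaining cases where $C$ meets $D$, we have $g(S)=v$. So $S$ is accepted iff $T\in\mathcal F$.
> - If $C$ misses $D$, then $g(S),g(T)\le v$. So $S$ is accepted iff $T\in\mathcal F$, unless both sets lie in $\mathcal F$. They cannot both lie in $Q_M$ when $C$ meets $M$.
>
> Now let $g$ be submodular. By Proposition 6, the decreasing events $T_0\notin\mathcal F$ and $g(D\cup S_0)\le v$ occur together with probability $O(\varepsilon)$. By Harris' inequality, one of them has probability $O(\sqrt\varepsilon)$. If it is the second, (7) and (10) show that $S_0\in\mathcal F$ with probability $1-O(\sqrt\varepsilon)$. In both cases $w(\mathcal F)=1-O(\sqrt\varepsilon)$. We may thus take $M=\emptyset$, and the coalition $D=L$ is redundant. ∎

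### 4.2 WHEN ACCEPTANCE IS RARE

Assume $\mu<\mu_0$. The implied constants in this subsection do not depend on $\mu_0$. Let $v$ be a median of $g(S)$, and consider the low and high sets

$$\mathcal L=\{X:g(X)<v\},\qquad\mathcal H=\{X:g(X)>v\}.$$

The set $S$ is accepted if $T\in\mathcal L$ and $S\notin\mathcal L$. It is also accepted if $S\in\mathcal H$ and $T\notin\mathcal H$. It is not accepted if $T\notin\mathcal L$ and $S\notin\mathcal H$. Harris' inequality gives $\mu\ge w(\mathcal L)(1-w(\mathcal L))$, and likewise for $\mathcal H$. So both families have weight at most $2\mu_0$.

Let $\mu_C,\varepsilon_C$ be the values of $\mu,\varepsilon$ conditional on $C$.

**Proposition 8:** If $w_C(\mathcal L)\le2/5$, then
$$(w_C(\mathcal L)+\mu_C)\Pr[T\in\mathcal L,\ S\text{ not accepted}\mid C]\lesssim\varepsilon_C.$$
If $w_C(\mathcal H)\le2/5$, then
$$(w_C(\mathcal H)+\mu_C)\Pr[S\in\mathcal H,\ S\text{ not accepted}\mid C]\lesssim\varepsilon_C.$$

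Proof:
> All probabilities are conditional on $C$. By Harris' inequality $\mu_C\ge\frac35w_C(\mathcal L)$, so we may assume $\mu_C>0$. Apply Proposition 2 to the accepted subsets of $C$. It yields a state $j\in C$ with
> $$\Pr[S\text{ accepted},\ j\in T]\le16\varepsilon_C/\mu_C.$$
> Indeed any $j\in K$ will do. If $K=\emptyset$, the right side is at least $1/2$ and any $j\in C$ will do.
>
> Given $j\in T$, the probability that $S\in\mathcal L$ is at most $4/5$. By Harris' inequality again, $\Pr[T\in\mathcal L,\ j\in T]\le5\Pr[S\text{ accepted},\ j\in T]$. Using the symmetry between $S$ and $T$,
> $$\Pr[T\in\mathcal L,\ S\text{ not accepted}]\le\Pr[S,T\in\mathcal L]\le2\Pr[T\in\mathcal L,\ j\in T]\lesssim\varepsilon_C/\mu_C.$$
> This proves the first claim. For the second, replace the events $T\in\mathcal L$ and $S\in\mathcal L$ by $S\in\mathcal H$ and $T\in\mathcal H$. ∎

Apply Proposition 4 to $\mathcal L$. If it provides a main label, call this label $L$ and put
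$$\mathcal B=\{X:X+j\in\mathcal L\text{ for some }j\in L\}.$$
Then $w(Q_L)\le4\mu_0$, so $|L|\ge2$. The family $\mathcal B$ lies in $\mathcal L\setminus\mathcal L_L$ and contains every low set that meets $L$. If there is no main label, we say that $L$ is absent and put $\mathcal B=\mathcal L$. In both cases $\mathcal B$ is decreasing and $w(\mathcal B)\lesssim\varphi(\mathcal L)^{1/2}$.

**Proposition 9:** If $\mu_0$ is small enough, then $\varphi(\mathcal L)\lesssim\varepsilon$.

Proof:
> Write $\varphi=\varphi(\mathcal L)$. Let $I$ consist of two states of $L$, or be empty if $L$ is absent. For $C\supseteq I$ we have $w_C(\mathcal L)\le\frac14+w_C(\mathcal B)$. Proposition 3 ii) and Markov's inequality give
> $$\Pr[I\subseteq C,\ w_C(\mathcal L)>2/5]\lesssim\varphi^{q/6}.\tag{11}$$
> Given $T$ and $T'$, the set $E$ is a $\frac15$-random subset of $\Omega\setminus U$. So $I\subseteq C$ has conditional probability at least $1/25$. Given this as well, $E$ is stochastically smaller than the union of $I$ with a $\frac14$-random set. It is therefore high with probability at most $16w(\mathcal H)\le1/2$. Thus the event
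> $$T,T'\in\mathcal L,\qquad U\notin\mathcal L,\qquad I\subseteq C,\qquad E\notin\mathcal H$$
> has probability at least $\varphi/50$.
>
> On this event $E$ is not accepted. The part where both $S$ and $S'$ are accepted has probability at most $\varepsilon$. The rest is bounded by Proposition 8 and (11). Hence $\varphi\lesssim\varepsilon+\varphi^{q/6}$. Since $q>6$ and $\varphi\le2\mu_0$, the last term can be absorbed in the left side when $\mu_0$ is small. ∎

The high sets need not be almost closed, because acceptance may be insensitive to which supersets of $L$ are high. We therefore use the increasing family
$$\mathcal G=\mathcal H\cup\{X:L\subseteq X\},$$
with $\mathcal G=\mathcal H$ if $L$ is absent. Its weight is at most $6\mu_0$. Let $D$ be the main label of $\mathcal G$, if Proposition 4 provides one. Then $|D|\ge2$. From now on $x_L,s_L$ refer to $\mathcal L$, and $x_D,s_D$ refer to $\mathcal G$.

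The inclusion $L\subsetneq D$ is impossible. Indeed, removing a state of $D\setminus L$ from a member of $\mathcal G_D$ would leave a superset of $L$, which still lies in $\mathcal G$.

**Proposition 10:** If $\mu_0$ is small enough, then $\varphi(\mathcal G)\lesssim\varepsilon$.

Proof:
> Write $\psi=\varphi(\mathcal G)$. The supersets of $D$ make up at most a quarter of the subsets of any context. The rest of $\mathcal G$, or all of it if $D$ is absent, has weight $O(\sqrt\psi)$. As in (11),
> $$\Pr[w_C(\mathcal H)>2/5]\lesssim\psi^{q/6}.\tag{12}$$
> Suppose $L$ is present. Given $L\subseteq S$, both $T$ and $S\setminus L$ are $\frac14$-random subsets of $\Omega\setminus L$. If both lie in $\mathcal L_L$, then $T$ is low and $S$ is not. By Propositions 4 and 9,
> $$\Pr[L\subseteq S,\ S\text{ not accepted}]\le2\cdot4^{-|L|}(1-x_L)\le2s_L(1-x_L)\lesssim\varepsilon.$$
> Discard this event and its analogue for $S'$. If now $S,S'\in\mathcal G$ and $S$ is not accepted, then $S$ is high, while $S'$ is high or accepted. Proposition 8 and (12) bound the probability of this by $O(\varepsilon+\psi^{q/6})$. The same holds with $S$ and $S'$ exchanged. By the definition of $\varepsilon$,
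> $$\Pr[S,S'\in\mathcal G,\ E\text{ not accepted}]\lesssim\varepsilon+\psi^{q/6}.\tag{13}$$
> Given $S$ and $S'$, the set $U$ is the union of $S\triangle S'$ with a $\frac15$-random subset of $\Omega\setminus(S\cup S')$. Put $b=\Pr[U\in\mathcal B\mid S,S']$.
>
> Suppose $E\notin\mathcal G$. Then $E$ can be accepted only if $U$ is low. If $L$ is absent, this has conditional probability $b$. If $L$ is present, choose $i\in L\setminus E$. With conditional probability at least $1/5$ we have $i\in U$, and then $U$ is low only if $U\in\mathcal B$. In both cases $E$ fails to be accepted with conditional probability at least $\frac15-b$. So (13) gives
> $$\psi\lesssim\varepsilon+\psi^{q/6}+\Pr[b>1/10].$$
> Let $\tilde C$ be the union of $S\triangle S'$ with a $\frac25$-random subset of $\Omega\setminus(S\cup S')$. It is a uniformly random context, since $\frac14+\frac58\cdot\frac25=\frac12$. Given $S$ and $S'$, a uniform subset of $\tilde C$ is stochastically smaller than $U$. As $\mathcal B$ is decreasing, $b\le\mathbb E[w_{\tilde C}(\mathcal B)\mid S,S']$. By Jensen's inequality and Propositions 3 and 9,
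> $$\mathbb E\,b^q\le w(\mathcal B)^{q/3}\le w(\mathcal B)^2\lesssim\varepsilon.$$
> Hence $\psi\lesssim\varepsilon+\psi^{q/6}$. Since $\psi\le6\mu_0$, the last term is absorbed as before. ∎

By Propositions 4, 9 and 10, the following holds outside an event of probability $O(\sqrt\varepsilon)$. Each of $S$ and $T$ is low exactly when it misses $L$, and lies in $\mathcal G$ exactly when it contains $D$. Conditions on absent sets are again read as false.

In that case $S$ and $T$ are not both high. They are not both low either, if $C$ meets $L$ or $L$ is absent. In such contexts, $S$ is therefore accepted iff $T\in\mathcal L$ or $S\in\mathcal H$. Since $L\subseteq S$ implies $T\cap L=\emptyset$, this is condition (6). So **the pair $(L,D)$ has error $O(\sqrt\varepsilon)$**.

This pair is not yet a rule, because $D$ may contain states outside $L$. That obstruction is what determines the exponent $\kappa$.

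**Proposition 11:** If $L$ and $D$ are present and $D\not\subseteq L$, then
$$u:=\min\{(3/4)^{|L|},\ 4^{-|D|}\}\lesssim\varepsilon^\kappa.$$

Proof:
> Choose $j\in D\setminus L$. Since $L\subsetneq D$ is impossible, we can also choose $i\in L\setminus D$. Define a product law $\rho$ for the positions of the states by the following table.
>
> | state in | outside $C$ | $S\cap S'$ | $S\cap T'$ | $T\cap S'$ | $T\cap T'$ |
> |---|---|---|---|---|---|
> | $D\cap L$ | 0 | 1 | 0 | 0 | 0 |
> | $D\setminus L$ | 0 | 3/4 | 1/4 | 0 | 0 |
> | $L\setminus D$ | 2/3 | 1/6 | 0 | 1/6 | 0 |
> | neither | 1/2 | 1/8 | 1/8 | 1/8 | 1/8 |
>
> With respect to the original law, the four rows have densities at most $8$, $6$, $4/3$ and $1$. So $\rho$ has density at most $6^{|D|}(4/3)^{|L|}$. Under $\rho$ we have the following bounds.
>
> - $T'$ is a $\frac14$-random subset of $\Omega\setminus L$. So $T'\notin\mathcal L_L$ has probability $1-x_L$.
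> - $S'$ is stochastically larger than such a subset. So $S'+i\in\mathcal L$ has probability at most $1-x_L$.
> - $T$ and $E-j$ are stochastically smaller than the union of $D-j$ with a $\frac14$-random subset of $\Omega\setminus D$. So each lies in $\mathcal G$ with probability at most $1-x_D$.
> - $S$ is stochastically larger than the union of $D$ with a $\frac18$-random subset of $\Omega\setminus D$. The latter has the original law of $E$ given $D\subseteq E$. So $S\notin\mathcal G$ has probability at most $2(1-x_D)+\varphi(\mathcal G)/s_D$.
>
> These exceptional events have total probability $O(\varepsilon/s_L+\varepsilon/s_D)=O(\varepsilon/u^2)$. If this total exceeds $1/48$, then $u\lesssim\sqrt\varepsilon\le\varepsilon^\kappa$.
>
> Otherwise, consider the event that $i\in T\cap S'$ and $j\in S\cap T'$, which has $\rho$-probability $1/24$. With $\rho$-probability at least $1/48$ it occurs and no exceptional event does. We check that the conjunction rule then fails.
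>
> The set $S$ lies in $\mathcal G$ and omits $i$, so it is high, while $T$ is not. Thus $S$ is accepted. The set $T'$ is low and $S'$ is not, so $S'$ is accepted. Finally $E=E-j$ is not high and $U\supseteq T'+i$ is not low, so $E$ is not accepted. Consequently
> $$\varepsilon\ge\tfrac1{48}\,6^{-|D|}(3/4)^{|L|}\ge\tfrac1{48}\,u^{\log_46+1}=\tfrac1{48}\,u^{1/\kappa}.$$
> ∎

Proof of Proposition 5:
> By Proposition 7 we may assume $\mu<\mu_0$. The pair $(L,D)$ has error $O(\sqrt\varepsilon)$. Deleting $D$ adds at most $4^{-|D|}$ to the error. Deleting $L$ adds at most $\Pr[T\cap L=\emptyset]=(3/4)^{|L|}$, a bound which includes the contexts that miss $L$. If the pair is not a rule, Proposition 11 shows that one of these deletions gives a rule with error $O(\varepsilon^\kappa)$.
>
> Now let $g$ be submodular. If $D$ is absent or equal to $L$, we are done. Otherwise fix distinct $i,j\in D$, let $R$ be $\frac14$-random, and put $W=R\cup D$. With probability $x_D$ we have $W\in\mathcal G_D$, and then neither $W-i$ nor $W-j$ is high.
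>
> If $L$ is absent, such a $W$ is high. If $L$ is present, choose $k\in L\setminus D$. With probability at least $1-\frac43(1-x_D)$, the set $W-k$ lies in $\mathcal G$. It is then high, since it omits $k$, and so is $W$.
>
> By (7), $R-i-j$ is thus low with probability at least $1-3(1-x_D)$. Hence
> $$2\mu_0\ge w(\mathcal L)\ge\tfrac9{16}\big(1-3(1-x_D)\big).$$
> For small $\mu_0$ this forces $1-x_D\ge1/4$. So $s_D\lesssim\varepsilon$ and $4^{-|D|}\lesssim\sqrt\varepsilon$, and $D$ may be deleted. ∎

## 5 CONDITIONING AND THE OPTIMAL RATES

### 5.1 THE LOWER LEVELS

A rule with a layer says nothing about the contexts that miss this layer. They are handled by conditioning on its complement. The errors decrease geometrically, so the number of levels does not enter the bound.

Proof of Theorems 1 and 2:
> Let $\gamma=\kappa$ for Theorem 1 and $\gamma=1/2$ for Theorem 2. Put $\Omega_1=\Omega$. At stage $k$, apply Proposition 5 to the restriction of $g$ to the subsets of $\Omega_k$. This restriction is monotonic, and is submodular if $g$ is. If the rule has a layer $L_k$, put $\Omega_{k+1}=\Omega_k\setminus L_k$. Stop when a rule has no layer or no state remains.
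>
> Give the layers $L_1,L_2,\ldots$ decreasing positive levels, and give the remaining states level $0$. Use the coalitions of the successive rules. By (1), the resulting function $h$ follows the $k$-th rule in the contexts $C\subseteq\Omega_k$ to which that rule applies. This covers every non-empty context, and nothing is accepted in the empty one.
>
> Let $\varepsilon_k$ be the defect at stage $k$, and let $t_k=\Pr[C\subseteq\Omega_k]\le2^{1-k}$. Conditioning on $C\subseteq\Omega_k$ shows that $t_k\varepsilon_k\le\varepsilon(g)$. Therefore
> $$d(g,h)\lesssim\sum_kt_k\,\varepsilon_k^\gamma\le\varepsilon(g)^\gamma\sum_kt_k^{1-\gamma}\lesssim\varepsilon(g)^\gamma.$$
> It remains to normalize $h$. This is possible unless the first rule has neither layer nor coalition, in which case $\mu\lesssim\varepsilon(g)^\gamma$.
>
> In that case, for Theorem 1, add the coalition $D_0=\Omega$. This changes only the decision on the pair $(\Omega,\Omega)$, which $g$ accepts. For Theorem 2, use $\pi\equiv1$, which accepts only when $T=\emptyset$. By submodularity some state $\omega$ has $g(\{\omega\})>0$. So $\mu\ge\Pr[T=\emptyset,\ \omega\in S]=\frac13\Pr[T=\emptyset]$, and the distance is at most $4\mu$. ∎

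### 5.2 EXAMPLES ATTAINING THE BOUNDS

The first example has a coalition that extends beyond its layer by one state. The second is a plausibility function with two disjoint focal sets.

Proof of Theorem 3:
> Let $h$ be an acceptance function. Let $K\ne\emptyset$ be its kernel, the least proposition accepted in the context $\Omega$ (Dubois and Prade, 1995). By monotonicity, in any context $h$ accepts $S$ if $K\subseteq S$, and does not accept $S$ if $K$ meets $T$.
>
> *General confidence measures.* Given $m\ge1$, let $\ell$ be the largest integer with $(3/4)^\ell\ge4^{-m}$. Then $\ell>m$. Take $Z\subset L$ with $|Z|=m$ and $|L|=\ell$. Add one state $j$, and put $\Omega=L+j$ and $D=Z+j$. Define
> $$g(X)=0\ \text{ if }X\cap L=\emptyset,\qquad g(X)=1\ \text{ if }D\subseteq X,\qquad g(X)=\tfrac12\ \text{ otherwise.}$$
> Nothing is accepted in contexts that miss $L$. In the others, acceptance is given by (6). Each clause of (6) is closed under conjunction. A failure therefore requires $D\subseteq S$ and $T'\cap L=\emptyset$, or the same with the two propositions exchanged. Hence
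> $$\varepsilon(g)\le2\cdot8^{-m}(3/4)^{\ell-m}=2\cdot6^{-m}(3/4)^\ell\le3\cdot24^{-m}.$$
> There are three possibilities for the kernel of $h$.
>
> - If $j\in K$, then $g$ and $h$ disagree whenever $T=\{j\}$ and $S\ne\emptyset$. This has probability $\frac14\big((3/4)^\ell-2^{-\ell}\big)$.
> - If $K$ contains some $i\in L\setminus Z$, they disagree whenever $D\subseteq S$ and $i\in T$. This has probability $4^{-m-2}$.
> - If $K\subseteq Z$, fix $i\in L\setminus Z$. They disagree whenever $Z\subseteq S$ and $i,j\in T$. This also has probability $4^{-m-2}$.
>
> In every case $d(g,h)\gtrsim4^{-m}=(24^{-m})^\kappa\gtrsim\varepsilon(g)^\kappa$.
>
> *Plausibility functions.* Let $\Omega$ be the disjoint union of two sets $F_1,F_2$ of size $m\ge2$. Let $g$ be the plausibility function that gives mass $1/2$ to each. A context that misses one of them produces no failure. In the other contexts, $S$ is accepted iff $T$ misses one focal set and $S$ meets the other.
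>
> A failure thus requires either that $T$ and $T'$ miss different focal sets, or that $U$ misses one and $E$ misses the other. Hence
> $$\varepsilon(g)\le2(3/4)^{2m}+2(5/8)^m(7/8)^m\le4(3/4)^{2m}.$$
> By symmetry, assume that $K$ contains some $i\in F_1$, and fix another state $i'\in F_1$. If $i\in T$, $i'\in S$, $T\cap F_2=\emptyset$ and $S\cap F_2\ne\emptyset$, then $g$ accepts $S$ and $h$ does not. So
> $$d(g,h)\ge\tfrac1{16}\big((3/4)^m-2^{-m}\big)\gtrsim\varepsilon(g)^{1/2}.$$
> In both examples $g$ is at positive distance from every acceptance function, so its defect is positive. The defect tends to $0$ as $m$ grows. ∎

## 6 CONCLUDING REMARKS

Revision in the sense of Alchourrón, Gärdenfors and Makinson corresponds to conditioning a possibility measure (Dubois and Prade, 1992). Theorem 2 thus has a direct reading for Bayes' and Dempster's rules. If an agent who uses one of them nearly always obeys the conjunction rule, then nearly all of that agent's decisions come from one possibilistic ranking of the states. No revision postulate has to be assumed. For arbitrary confidence measures, Theorem 1 shows that coalitions are the only further mechanism.

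The theorems also give a test. If $g$ is at distance at least $\delta$ from every context-tolerant measure, then $O(\delta^{-\log_424})$ random triples reveal a failure of the conjunction rule with probability at least $1/2$, whatever the number of states. For submodular measures, $O(\delta^{-2})$ triples suffice. By Theorem 3, neither order can be lowered for this test.

These results concern finite sets of states and uniform counting, and the absolute constants have not been optimized. Uniform counting gives little weight to the contexts that avoid all the most plausible states. Such contexts can be examined by applying the theorems to the corresponding conditioned measure. The proof of Proposition 11 uses the numerical values of the uniform law, and the optimal exponent for other ways of sampling propositions and contexts remains to be found.
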